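\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{An Elementary Stability Proof for Air-Velocity and Attitude Estimation from Pitot and Barometric Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the Riccati observer of Nyoba Tchonkeu, Berkane and Hamel, which estimates air velocity and attitude from inertial, Pitot, barometric and magnetic measurements. We work in the setting of their analysis: noise-free measurements, continuous inputs, and bounded acceleration and air velocity. We provide (i) a short, self-contained proof of their theorem that uniform observability (UO) along the true trajectory implies local exponential stability; and (ii) a direct proof that, for a non-vertical magnetic field, UO is equivalent to persistent excitation of the horizontal Pitot directions. In the stability proof, one scalar differential inequality bounds both the Riccati solution and its inverse, so that no theorem on Riccati equations or Riccati observers is needed.
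\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A small aircraft flying without satellite navigation has to recover its attitude and air velocity from a few onboard sensors. \citet{oliveira} did so, up to heading, with an inertial measurement unit (IMU) and Pitot probes. \citet{source} added a barometer and a magnetometer. Their main result (Theorem~2 there) states that the resulting observer is locally exponentially stable when the linearization along the true trajectory is uniformly observable.

The difficulty in this theorem is to bound the solution $P$ of the Riccati equation from above and below. The coefficients of that equation depend on the estimates, whereas observability is assumed only along the true trajectory. Thus $P$ is controlled only while the error is small, and the error only while $P$ is controlled. This circularity is familiar from the extended Kalman filter \citep[Remark~3.4]{sanfelice}. In that literature, the bounds are often assumed \citep{bonnabel}, or are derived for particular classes of systems \citep{baras,krener}.

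\citet{source} obtain the bounds by citation. They refer to \citet{oliveira} for the Riccati solution along the true trajectory, and to \citet[Theorem~3.1]{pnp} or \citet{barrau} for the solution that the observer actually computes. The local stability result for the related observer of \citet{baro} is likewise deduced from \citet{pnp}. Written out in full, this route needs Riccati bounds for an observable linear system, together with an argument that carries them over to the estimated trajectory. Even the first ingredient requires care: a widely used form of these bounds was shown to be false, and was corrected, by \citet{pengov}.

We replace both ingredients by one computation. Let $M$ be an exponentially weighted observability Gramian of the true trajectory. Completing two squares shows that
\[
U=\tr(MP)+\tr(P^{-1})
\]
satisfies $\dot U\le-U+\kappa$, with $\kappa$ constant, whenever the error lies in a ball whose radius \emph{does not depend on $P$}. This breaks the circularity, and the usual Lyapunov function $x^\top P^{-1}x$, also used by \citet{source}, completes the proof. The matrix $M$ and its bounds come from Kalman-like observers with a forgetting factor; see \citet{besancon} and \citet[Proposition~3.5]{sanfelice}. Trace estimates for Riccati equations are also standard \citep[see, e.g.,][]{delmoral}. Our contribution is to use the Gramian of the true trajectory as a weight in the trace of the observer's Riccati solution.

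We also give a direct proof of the accompanying observability lemma. It uses neither compactness nor derivatives of the outputs, and it shows that one of the two original excitation conditions can be dropped.

Section~\ref{sec:prelims} fixes the notation. Sections~\ref{sec:problem} and~\ref{sec:observer} recall the model and the observer. Section~\ref{sec:analysis} contains the two results and the stability proof, and Section~\ref{sec:concl} concludes. The observability lemma is proved in Appendix~\ref{app}.

\section{Preliminary Material}\label{sec:prelims}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\langle X,Z\rangle=\tr(X^\top Z)$ for the Frobenius inner product, and $\|\cdot\|$ for the Frobenius norm. The canonical basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $J=[\mathbf e_1\ \mathbf e_2]$. For $w\in\mathbb R^3$, the matrix $w^\times$ is defined by $w^\times z=w\times z$.

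We use two elementary matrix facts. First, $\tr(N_1P)\le\tr(N_2P)$ for symmetric $N_1\le N_2$ and $P\ge0$. Second, completing the square gives
\begin{equation}\label{eq:square}
\langle X,Z\rangle-b\|Z\|^2\le\frac{\|X\|^2}{4b},\qquad b>0.
\end{equation}

A continuous pair $(A(t),C(t))$ is \emph{uniformly observable} if there are $\delta,\mu>0$ such that every solution of $\dot\xi=A(t)\xi$ satisfies
\begin{equation}\label{eq:UO}
\frac1\delta\int_t^{t+\delta}|C(s)\xi(s)|^2ds\ge\mu|\xi(t)|^2,\qquad t\ge0.
\end{equation}
This is the usual lower bound on the observability Gramian, written as a quadratic form. A matrix function $F$ is \emph{persistently exciting} (PE) if there are $\bar\delta,\bar\mu>0$ such that
\[
\frac1{\bar\delta}\int_t^{t+\bar\delta}F(s)^\top F(s)\,ds\ge\bar\mu I,\qquad t\ge0.
\]

\section{Problem Description}\label{sec:problem}

Let $R\in\mathrm{SO}(3)$ be the attitude of the vehicle and $h$ its altitude coordinate. Let $v_a$ and $V_a=R^\top v_a$ be its air velocity in the inertial and body frames. For a constant horizontal wind, the model of \citet{source} is
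\begin{equation}\label{eq:model}
\dot R=R\boldsymbol\omega^\times,\qquad
\dot v_a=R\mathbf a+g\mathbf e_3,\qquad
\dot h=\mathbf e_3^\top v_a,
\end{equation}
where $g>0$, and the IMU supplies the angular velocity $\boldsymbol\omega$ and the specific acceleration $\mathbf a$. The Pitot probes, the magnetometer and the barometer return
\begin{equation}\label{eq:meas}
y_p=B^\top V_a,\qquad
\mathbf m_{\mathcal B}=R^\top m_{\mathcal I},\qquad
y_b=h.
\end{equation}
The columns of $B\in\mathbb R^{3\times m}$ are the probe directions, and $m_{\mathcal I}$ is a known constant unit vector. As in the original stability analysis, measurement noise is set to zero.

\emph{Standing assumption.} The signals $\mathbf a$ and $\boldsymbol\omega$ are continuous, and $\mathbf a$ and $V_a$ are bounded on $[0,\infty)$.

\citet{source} state these conditions in their Lemma~1, which the proof of their theorem invokes. The two bounds are also what makes the remainders in their closed-loop error equation uniform in time.

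\section{Observer Design}\label{sec:observer}

We recall the observer of \citet{source} without modification, and check the estimates that the proof will use. With $\hat v_a:=\hat R\hat V_a$, the observer reads
\begin{equation}\label{eq:observer}
\begin{aligned}
\dot{\hat R}&=\hat R\boldsymbol\omega^\times-\delta_R^\times\hat R,\\
\dot{\hat V}_a&=-\boldsymbol\omega^\times\hat V_a+\mathbf a
+\hat R^\top(g\mathbf e_3-\delta_v+\delta_R^\times\hat v_a),\\
\dot{\hat h}&=\mathbf e_3^\top\hat v_a-\delta_h.
\end{aligned}
\end{equation}
The innovation $u=(\delta_R,\delta_v,\delta_h)\in\mathbb R^7$ is given by
\begin{equation}\label{eq:innov}
u=-PC^\top Qy,\qquad
y=\begin{bmatrix}y_p-B^\top\hat V_a\\
m_{\mathcal I}-\hat R\mathbf m_{\mathcal B}\\
y_b-\hat h\end{bmatrix},
\end{equation}
where $P$ solves the Riccati equation
\begin{equation}\label{eq:cre}
\dot P=AP+PA^\top-PC^\top QCP+S.
\end{equation}
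The weights $Q$ and $S$ are symmetric positive definite, and
\[
A=\begin{bmatrix}0&0&0\\-(\hat R\mathbf a)^\times&0&0\\0&\mathbf e_3^\top&0\end{bmatrix},\quad
C=\begin{bmatrix}B^\top\hat R^\top\hat v_a^\times&B^\top\hat R^\top&0\\
-m_{\mathcal I}^\times&0&0\\0&0&1\end{bmatrix}.
\]
Replacing $(\hat R,\hat v_a)$ by $(R,v_a)$ defines the \emph{true pair} $(A^\star(t),C^\star(t))$, which is continuous and bounded.

The errors are $\tilde R=R\hat R^\top$, $\tilde v_a=v_a-\hat v_a$ and $\tilde h=h-\hat h$. Near the identity, let $(q_0,\tilde\lambda/2)$ be the unit quaternion of $\tilde R$, with $q_0=(1-|\tilde\lambda|^2/4)^{1/2}$. Set $x=(\tilde\lambda,\tilde v_a,\tilde h)\in\mathbb R^7$. In this section $|x|\le1$, and the constants in $\mathcal O(\cdot)$ depend only on $B$ and on the bounds for $\mathbf a$ and $V_a$. Rodrigues' formula gives
\begin{equation}\label{eq:rod}
\tilde R=I_3+q_0\tilde\lambda^\times+\tfrac12(\tilde\lambda^\times)^2
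=I_3+\tilde\lambda^\times+\mathcal O(|x|^2).
\end{equation}
From \eqref{eq:model} and \eqref{eq:observer}, $\dot{\tilde R}=\tilde R\delta_R^\times$ and $\dot{\hat v}_a=\hat R\mathbf a+g\mathbf e_3-\delta_v$. The exact error dynamics and output are therefore
\begin{align*}
\dot x&=\begin{bmatrix}(q_0I_3+\tfrac12\tilde\lambda^\times)\delta_R\\
(\tilde R-I_3)\hat R\mathbf a+\delta_v\\
\mathbf e_3^\top\tilde v_a+\delta_h\end{bmatrix},\\
y&=\begin{bmatrix}B^\top\hat R^\top\big((\tilde R^\top-I_3)\hat v_a+\tilde R^\top\tilde v_a\big)\\
(I_3-\tilde R^\top)m_{\mathcal I}\\ \tilde h\end{bmatrix}.
\end{align*}
Substituting \eqref{eq:rod} yields
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot x&=Ax+u+\mathcal O(|x|^2+|x||u|),\\
y&=Cx+\mathcal O(|x|^2).
\end{aligned}
\end{equation}
Since $\hat R=\tilde R^\top R$ and $\hat v_a=v_a-\tilde v_a$, we also have
\begin{equation}\label{eq:close}
A-A^\star=\mathcal O(|x|),\qquad C-C^\star=\mathcal O(|x|).
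\end{equation}
In particular, $A$ and $C$ are bounded for $|x|\le1$. The same two relations show that the closed loop is a differential equation in $(x,P)$, with a right-hand side that is continuous in $t$ and smooth in $(x,P)$.

\section{Observability and Stability Analysis}\label{sec:analysis}

We first identify the trajectories along which the true pair is uniformly observable.

\begin{lem}\label{lem:UO}
Let the standing assumption hold, and let $m_{\mathcal I}$ and $\mathbf e_3$ be non-collinear. Then $(A^\star,C^\star)$ is uniformly observable if and only if $\Pi(t):=B^\top R(t)^\top J$ is PE.
\end{lem}

The proof is given in Appendix~\ref{app}. Lemma~1 of \citet{source} is the ``if'' part, under the additional hypothesis that $a_\pi:=\mathbf e_3^\top(R\mathbf a)^\times J$ is PE. That hypothesis is unnecessary because of an effect well known in inertial navigation: through gravity, a tilt error produces a horizontal velocity error that grows linearly in time. Lemma~\ref{lem:UO} thus covers, for example, flight at constant velocity and attitude with two probes whose horizontal projections are independent, although $a_\pi=0$ there. It is close in spirit to the criterion of \citet[Theorem~11]{berkane}, which concerns constant state matrices with real spectrum.

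The original lemma prints $B^\top RJ$ in place of $\Pi$, while its proof uses $R^\top$. The transpose is needed. Indeed, take $B=\mathbf e_1$, $R(t)=\exp(\frac\pi4\mathbf e_3^\times)\exp(t\mathbf e_1^\times)$ and $v_a=(\cos t,\sin t,0)$. Then $B^\top RJ=[1,\,-\cos t]/\sqrt2$ and $a_\pi=-[\cos t,\,\sin t]$ are both PE. However, $\Pi=[1,\,1]/\sqrt2$ is not, so UO fails.

We now turn to the main theorem of \citet{source}. Its proof does not use Lemma~\ref{lem:UO}.

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:model}--\eqref{eq:meas} and the observer \eqref{eq:observer}--\eqref{eq:cre} under the standing assumption. Suppose that $(A^\star,C^\star)$ is uniformly observable, and let $Q,S,P_0$ be any symmetric positive definite matrices. Then $x=0$ is locally exponentially stable. More precisely, there are $\varepsilon,p,\gamma>0$ such that, for every $t_0\ge0$, each solution with $P(t_0)=P_0$ and $|x(t_0)|\le\varepsilon$ exists on $[t_0,\infty)$ and satisfies, for all $t\ge s\ge t_0$,
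\begin{gather}
p^{-1}I_7\le P(t)\le pI_7,\label{eq:Pbound}\\
|x(t)|\le p\,e^{-\gamma(t-s)}|x(s)|.\label{eq:decay}
\end{gather}
\end{thm}

\begin{pf}
Choose $\alpha,\sigma>0$ with $|A^\star|,|C^\star|\le\alpha$, $Q\ge\sigma I$ and $S\ge\sigma I$. Put $\theta=2\alpha+2$.

\emph{Step 1: the weight.} Define the symmetric matrix $M(t)$ by $M(0)=I_7$ and the linear equation
\begin{equation}\label{eq:M}
\dot M=-\theta M-MA^\star-A^{\star\top}M+C^{\star\top}C^\star.
\end{equation}
Fix $t\ge0$ and a unit vector $z$, and let $\xi$ solve $\dot\xi=A^\star\xi$ with $\xi(t)=z$. Since $\frac{d}{ds}(e^{\theta s}\xi^\top M\xi)=e^{\theta s}|C^\star\xi|^2$,
\[
z^\top M(t)z=e^{-\theta t}|\xi(0)|^2+\int_0^te^{-\theta(t-s)}|C^\star\xi|^2ds.
\]
For $s\le t$ we have $e^{-\alpha(t-s)}\le|\xi(s)|\le e^{\alpha(t-s)}$, so the right-hand side is at most $1+\alpha^2$. For a lower bound, keep the first term if $t\le\delta$, and apply \eqref{eq:UO} on $[t-\delta,t]$ otherwise. With $\beta:=\min\{1,\delta\mu\}e^{-(\theta+2\alpha)\delta}\le1$, this gives
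\begin{equation}\label{eq:Mbound}
\beta I_7\le M(t)\le(1+\alpha^2)I_7.
\end{equation}

\emph{Step 2: the Riccati solution.} While $P>0$, its inverse $H:=P^{-1}$ satisfies
\begin{equation}\label{eq:H}
\dot H=-HA-A^\top H+C^\top QC-HSH.
\end{equation}
Let $U:=\tr(MP)+\tr H$. By \eqref{eq:cre}, \eqref{eq:M} and \eqref{eq:H},
\begin{equation}\label{eq:key}
\begin{aligned}
\dot U+U={}&\tr\big((\Delta-(\theta-1)M)P\big)\\
&+\langle C,CP\rangle-\tr(MPC^\top QCP)\\
&+\langle I_7-2A,H\rangle-\tr(HSH)\\
&+\tr(MS)+\tr(C^\top QC),
\end{aligned}
\end{equation}
where
\[
\Delta:=M(A-A^\star)+(A-A^\star)^\top M+C^{\star\top}C^\star-C^\top C.
\]
By \eqref{eq:close} and \eqref{eq:Mbound}, there is $r\in(0,1]$, independent of $t$ and $P$, such that $|\Delta|\le\beta$ whenever $|x|\le r$. For such $x$, the first line of \eqref{eq:key} is nonpositive, because $(\theta-1)M\ge\beta I_7$. Next,
\[
\tr(MPC^\top QCP)\ge\beta\sigma\|CP\|^2,\quad
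\tr(HSH)\ge\sigma\|H\|^2.
\]
By \eqref{eq:square}, the second and third lines are therefore at most $\|C\|^2/(4\beta\sigma)$ and $\|I_7-2A\|^2/(4\sigma)$. These two quantities and the fourth line are bounded independently of $t$ and $P$. Hence there is a constant $\kappa>0$ such that
\[
\dot U\le-U+\kappa\qquad\text{whenever }|x|\le r.
\]
As long as $|x|\le r$, it follows that $U\le U(t_0)+\kappa$. Since $U\ge\beta(\tr P+\tr P^{-1})$, the bounds \eqref{eq:Pbound} then hold with
\[
p:=\beta^{-1}\big((1+\alpha^2)\tr P_0+\tr P_0^{-1}+\kappa\big)\ge1.
\]

\emph{Step 3: the error.} When $|x|\le r$ and \eqref{eq:Pbound} holds, \eqref{eq:innov} and \eqref{eq:lin} give $u=\mathcal O(|x|)$ and
\[
\dot x=(A-PC^\top QC)x+\mathcal O(|x|^2),
\]
with constants that now also depend on $p$ and $Q$. By \eqref{eq:H}, the function $L:=x^\top Hx$ then satisfies, for some constant $c>0$,
\begin{align*}
\dot L&\le-x^\top(C^\top QC+HSH)x+c|x|^3\\
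&\le-\sigma p^{-2}|x|^2+c|x|^3.
\end{align*}
Set
\[
\rho=\min\Big\{r,\frac{\sigma}{2cp^2}\Big\},\qquad
\gamma=\frac{\sigma}{4p^3},\qquad
\varepsilon=\frac{\rho}{2p}.
\]
Let $|x(t_0)|\le\varepsilon$, and let $[t_0,t_1)$ be the maximal interval of existence of the solution in the open set $\{|x|<\rho,\ P>0\}$. On this interval \eqref{eq:Pbound} holds by Step~2. Consequently $p^{-1}|x|^2\le L\le p|x|^2$ and $\dot L\le-2\gamma L$, which gives \eqref{eq:decay} there. In particular $|x|\le\rho/2$. Together with \eqref{eq:Pbound}, this confines $(x,P)$ to a compact subset of the open set, so $t_1=\infty$. \hfill$\square$
\end{pf}

For a non-vertical magnetic field, Lemma~\ref{lem:UO} and Theorem~\ref{thm:main} show that persistent excitation of $\Pi$ is the only excitation needed for local exponential convergence.

The vehicle model enters the proof of the theorem only through \eqref{eq:lin}, \eqref{eq:close}, the regularity of the closed loop, and the boundedness and UO of the true pair. The argument therefore applies to any Riccati observer with these properties. It also allows time-varying weights $Q$ and $S$ that are continuous, bounded and uniformly positive definite.

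\section{Conclusion}\label{sec:concl}

We proved the local exponential stability theorem of \citet{source} from first principles, for arbitrary positive definite tuning matrices and for trajectories with bounded acceleration and air velocity. All the required information on the Riccati solution follows from the identity \eqref{eq:key}. For a non-vertical magnetic field, we also showed that the observability hypothesis of the theorem is equivalent to a single excitation condition on the Pitot directions. As in the original analysis, sensor biases and time-varying wind are not covered.

\appendix
\section{Proof of Lemma~\ref{lem:UO}}\label{app}

A solution $\xi=(\lambda,\nu,\eta)$ of $\dot\xi=A^\star\xi$ satisfies
\begin{equation}\label{eq:xi}
\dot\lambda=0,\qquad\dot\nu=-(R\mathbf a)\times\lambda,\qquad\dot\eta=\nu_3,
\end{equation}
where $\nu_3=\mathbf e_3^\top\nu$. Its output is
\[
C^\star\xi=\big(B^\top R^\top(\nu+v_a\times\lambda),\ -m_{\mathcal I}\times\lambda,\ \eta\big).
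\]

\emph{Necessity.} For $z\in\mathbb R^2$, the constant $\xi=(0,Jz,0)$ is a solution with output $(\Pi z,0,0)$. For these solutions, \eqref{eq:UO} says that $\Pi$ is PE.

\emph{Sufficiency.} Let $\bar\delta$ be an excitation window for $\Pi$. Fix $t\ge0$, a solution $\xi$, and a number $T>0$ to be chosen below. Put
\[
E:=\Big(\int_t^{t+T+\bar\delta}|C^\star\xi|^2ds\Big)^{1/2}.
\]
The positive constants $k_i$ below, and those in $\mathcal O(\cdot)$, do not depend on $t$, $\xi$ or $T$.

Let $\tau\in\{t,t+T\}$. On $[\tau,\tau+\bar\delta]$, each of the three outputs has $L^2$ norm at most $E$. Moreover, \eqref{eq:xi} gives $\nu(s)=\nu(\tau)+\mathcal O(|\lambda|)$ on this window. The barometric output is thus
\[
\eta(\tau)+(s-\tau)\nu_3(\tau)+\mathcal O(|\lambda|).
\]
The coefficients of an affine function on $[0,\bar\delta]$ are bounded by a fixed multiple of its $L^2$ norm, so
\[
|\eta(\tau)|+|\nu_3(\tau)|=\mathcal O(E+|\lambda|).
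\]
On the same window, the Pitot output is
\[
\Pi(s)J^\top\nu(\tau)+\mathcal O(|\nu_3(\tau)|+|\lambda|).
\]
Since $\Pi$ is PE, we obtain $|J^\top\nu(\tau)|=\mathcal O(E+|\lambda|)$. Hence
\begin{equation}\label{eq:window}
|\nu(\tau)|+|\eta(\tau)|\le k_1(E+|\lambda|),\quad\tau\in\{t,t+T\}.
\end{equation}

It remains to bound $\lambda$. Insert $R\mathbf a=\dot v_a-g\mathbf e_3$ in \eqref{eq:xi} and integrate:
\[
gT\,\mathbf e_3\times\lambda=\big[\nu+v_a\times\lambda\big]_t^{t+T}.
\]
By \eqref{eq:window} and the boundedness of $v_a$, this implies
\[
|\mathbf e_3\times\lambda|\le\frac{k_2}{T}(E+|\lambda|).
\]
The magnetic output gives $|m_{\mathcal I}\times\lambda|\le E/\sqrt{\bar\delta}$. By non-collinearity, the linear map $\lambda\mapsto(\mathbf e_3\times\lambda,\,m_{\mathcal I}\times\lambda)$ is injective. Therefore
\[
|\lambda|\le k_3(|\mathbf e_3\times\lambda|+E)
\le\frac{k_2k_3}{T}(E+|\lambda|)+k_3E.
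\]
Choosing $T=2k_2k_3$ gives $|\lambda|\le(1+2k_3)E$. Then \eqref{eq:window} at $\tau=t$ yields $|\xi(t)|\le k_4E$. This is \eqref{eq:UO} with $\delta=T+\bar\delta$ and $\mu=1/(\delta k_4^2)$. \hfill$\square$

\end{document}
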